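# THRESHOLDS FOR OBTAINING INDEPENDENT POINTS BY SHUFFLING HIT-AND-RUN OUTPUT OVER CONVEX REGIONS

Claude

*Autonomous unpublished manuscript*

We shuffle $M$ points of a stationary hit-and-run chain and ask when the first $k$ are close in total variation to independent uniform points. For a fixed bounded convex region of dimension $n\ge3$, the distance tends to zero exactly when $k=o(M^{n/(2n-2)})$, and we find its limit at the critical scale. If only every $t$-th iterate is retained, with $t\ge2$ fixed, the threshold on a polytope is $M^{1/2+1/n}$, whatever the value of $t$. On such a polytope, every rule that selects and reorders iterates without looking at them needs order $k\log k$ iterations to produce $k$ nearly independent points. On a smooth convex region, order $k$ suffices. The thresholds come from one formula, valid for symmetric transition densities that are bounded away from zero and are not square integrable.

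Key Words: Monte Carlo, hit-and-run, shuffling, thinning, total variation, lower bounds.

## 1. INTRODUCTION

Let $S\subset R^n$ be bounded and open, with uniform distribution $\lambda$. The Random Directions Algorithm, now called hit-and-run, draws a random line through the current point and moves to a uniform point of its intersection with $S$. Let $X_1,\dots,X_M$ be its output from a uniform start. Shuffle these points and call the first $k$ of them $Y_1,\dots,Y_k$. Our problem is to determine when

$$D(M,k)=\sup_A\left|\mathbb P((Y_1,\dots,Y_k)\in A)-\lambda^k(A)\right|$$

is small.

The problem comes from Smith [16]. He proposed shuffling as a remedy for serial dependence, argued that a long shuffled run behaves statistically like an independent sample, and asked how long the run must be. In his experiment on a ten-dimensional cube he also thinned the run, retaining every tenth iterate before shuffling. He did not specify a metric. We use total variation because it controls every statistic, including the extreme values that arise in random search.

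Suppose every $t$-th iterate is retained, and let $M$ count the retained points. Call $k^*(M)$ a *threshold* if, as $M\to\infty$, we have $D\to0$ exactly when $k/k^*\to0$, and $D\to1$ when $k/k^*\to\infty$. For fixed $S$, $t$ and $n\ge3$, we obtain the following.

| Region | Thinning | Threshold |
|---|---|---|
| any convex region | $t=1$ | $M^{n/(2n-2)}$ |
| convex polytope | $t\ge2$ | $M^{1/2+1/n}$ |
| smooth convex region | $t<n/2$ | $M^{n/(2n-2t)}$ |
| smooth convex region | $t=n/2$ | $M/\sqrt{\log M}$ |

On a smooth convex region with $t>n/2$, every $k=o(M)$ works.

We then ask how far any other choice and ordering of indices, made independently of the run, could improve the proposal. On a polytope, none beats plain thinning at logarithmic spacing by more than a constant factor. On a smooth convex region, shuffling saves a factor of order $\log k$ over every rule that preserves the order of the points.

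These statements concern a fixed region. Their constants may depend badly on its shape and dimension.

## 2. BACKGROUND

Convergence results for hit-and-run mostly concern the distribution of one late iterate. Smith [16] obtained a geometric rate by bounding the transition density below. Polynomial bounds for convex regions are due to Lovász [10] and Lovász and Vempala [11], who also discuss the difficulty caused by corners. Recent improvements include [3], [9] and [17]. Geometric convergence implies that $k$ iterates spaced order $\log k$ apart are nearly independent. For randomly chosen indices, a birthday argument as in Diaconis and Freedman [4] gives the sufficient condition $k=o(\sqrt M)$.

The closest work concerns other permuted data. Han and Niles-Weed [5] compare a shuffled sample of independent, nonidentical observations with an i.i.d. sample, under finite $\chi^2$ conditions. Bai and Hsing [2] and Jiao, Wu and Xu [7] study two samples whose pairing has been lost. For a fixed pair distribution with maximal correlation below one, and proportional sample sizes, their results show that dependence is detectable with vanishing error exactly when the density of a pair, relative to the product of its marginals, is not square integrable.

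Those $\chi^2$ bounds give no information when square integrability fails, as it does for hit-and-run in every dimension $n\ge2$. Our subject is how much of the sample can be kept in that case. We know of no earlier determination of these thresholds.

Several tools are borrowed. We use the regeneration construction of Athreya and Ney [1] and Nummelin [13], Hoeffding's orthogonal decomposition [6], and Lindeberg's device of replacing independent pieces one at a time. Related orthogonal expansions appear in [5], and tests based on sums over pairs are reviewed in [7].

## 3. SHUFFLED SYMMETRIC CHAINS AND THEIR ASYMPTOTIC PROPERTIES

In this section $X_1,X_2,\dots$ is any Markov chain on $S$ with initial distribution $\lambda$ that satisfies the following.

**Assumption:** (a) The chain has a symmetric transition density $p(x,y)$ with respect to $\lambda$.

(b) $p\ge\delta$ for some $0<\delta\le1/2$.

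Unmarked integrals and norms refer to products of $\lambda$. Constants $C$ depend only on $\delta$, except in the proof of Theorem 2. Throughout, $2\le k\le M$ and $\alpha=k/M$. For a nonnegative kernel $g$, put

$$\Psi_g(T)=\iint g\min(g,T),\qquad \Psi=\Psi_p .$$

The function $\Psi$ is nondecreasing, and $\delta\le\Psi(T)\le T$ for $T\ge1$. It is unbounded exactly when $p\notin L^2$.

**Lemma 1:** Let $g,h$ be nonnegative kernels.

(i) If $Q$ is a symmetric transition density, the composition $gQ$ satisfies $\Psi_{gQ}\le2\Psi_g$.

(ii) If $\iint_E g\ge\pi$ and $\lambda^2(E)\le v$, then $\Psi_g(T)\ge\frac12\pi\min(\pi/v,T)$.

(iii) $\iint g\min(h,T)\le\Psi_g(T)+\Psi_h(T)$.

(iv) $\Psi_{g+h}(T)\le4\|g\|_2^2+2T\|h\|_1$.

**Proof:** The convex function $x^2/(1+x/T)$ lies between $\frac12x\min(x,T)$ and $x\min(x,T)$. Jensen's inequality gives (i) and (ii). Parts (iii) and (iv) hold pointwise, by considering $h\le g$ and $h>g$ separately. ∎

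Set $\theta=1-\delta$ and $r=(p-\delta)/\theta$. Then $r\le2p$ is a symmetric transition density. Write $p_j,r_j$ for the $j$-step densities. Lemma 1(i) gives

$$\Psi_{r_j}\le8\Psi\quad(j\ge1),\qquad \Psi_{r_j}\le32\Psi_{p_2}\quad(j\ge2).\tag{1}$$

Construct the chain by independently placing a *cut* between times $i$ and $i+1$ with probability $\delta$. After a cut, draw $X_{i+1}$ from $\lambda$; otherwise draw it from $r(X_i,\cdot)$. In particular $p_j\ge1-\theta^j$. An arbitrary start followed by $j$ discarded iterations therefore changes any of our distances by at most $\theta^j$.

The cuts divide the set $I$ of the $k$ selected times into *clusters*. Let $\mathcal G$ record $I$ and the cuts. Given $\mathcal G$, different clusters are independent, each point has law $\lambda$, and a cluster $B=\{i_1<\dots<i_s\}$ has density

$$F_B=\prod_{a=1}^{s-1}r_{i_{a+1}-i_a}(y_a,y_{a+1}).$$

Let $m_0$ count the one-point clusters. Let $V_j$ count the pairs $(i,i+j)$ that lie in a common cluster.

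**Lemma 2:** For $s=1,2,3$,

$$\mathbb E\sum_{|B|\ge s}|B|^4\le Ck\alpha^{s-1}.$$

Also $\mathbb P(m_0<k/2)\le C\alpha$, and for $1\le j<M$,

$$\mathbb EV_j=\theta^j(M-j)\frac{k(k-1)}{M(M-1)},\qquad \operatorname{Var}V_j\le(2j+1)\mathbb EV_j .$$

**Proof:** Any $j$ specified times belong to $I$ with probability at most $\alpha^j$. Summing over the first time and the gaps gives $\mathbb E\sum_B\binom{|B|}{j}\le k(\alpha/\delta)^{j-1}$. The first claim follows because $b^4\le4^4\big(\binom bs+\binom b4\big)$ for $b\ge s$. The case $s=2$ and Markov's inequality give the bound on $m_0$.

The formula for $\mathbb EV_j$ is immediate. Two of its indicators whose starting times differ by more than $j$ involve disjoint cuts and four distinct times. Since $I$ is sampled without replacement, their covariance is nonpositive. This gives the variance bound. ∎

We next measure how well one cluster is concealed among independent points. For a function $f$ of $s\le m$ variables, let $[f]_m$ be the $L^1(\lambda^m)$ norm of its average over all permutations of $m$ variables. This is a seminorm bounded by $\|f\|_1$. If $f$ depends on only $a$ variables and integrates to zero in each, then

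$$[f]_m\le\binom ma^{-1/2}\|f\|_2,\tag{2}$$

because the terms belonging to different $a$-subsets are orthogonal.

**Lemma 3:** Let $F=\prod_{i=1}^{s-1}g_i(y_i,y_{i+1})$, where the $g_i$ are symmetric transition densities and $2\le s\le m$. For $T>0$, put $\psi=\max_i\Psi_{g_i}(T)$. Then

$$[F-1]_m\le\frac{2s^2\psi}{T}+\frac{s^2\sqrt\psi}{m}\sum_{a=0}^{s-2}\left(\frac{s^2T}{m}\right)^{a/2}.$$

**Proof:** Replace each $g_i$ by $g_i'=g_i1_{\{g_i\le T\}}$ and call the product $F'$. Then $\eta=\|F-F'\|_1\le(s-1)\psi/T$.

Write $F'=\sum_AF'_A$ for the Hoeffding decomposition. Here $F'_A$ is the orthogonal projection onto the functions of $(y_i)_{i\in A}$ that integrate to zero in each of these variables. The one-point marginals of $F$ are uniform, so $|F'_\emptyset-1|=\eta$ and $\|F'_{\{i\}}\|_1\le2\eta$. Together with $F-F'$, these terms contribute at most $(2s+2)\eta\le2s^2\psi/T$.

Let $|A|=a\ge2$. The marginal of $F'$ on $A$ is at most a product of $a-1$ kernels joining successive elements of $A$, each a composition of some of the $g_i'$. Every such kernel is bounded by $T$ and has row and column integrals at most one. Its $L^2$ norm is at most $\sqrt\psi$, because each $g_i'$ acts as a contraction on $L^2$. Squaring the product and integrating from the last variable backwards gives $\|F'_A\|_2^2\le\psi T^{a-2}$. Now apply (2) and the inequality $\binom sa\binom ma^{-1/2}\le(s^2/m)^{a/2}$. ∎

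**Theorem 1:** Under Assumption (a), (b), put

$$k^*(M)=\frac{M}{\sqrt{\Psi(M)}},\qquad \xi=\frac{k}{k^*(M)} .$$

Then $D(M,k)\le C\xi$. If $\Psi(M)\ge2/\delta$, then also

$$D(M,k)\ge\frac{\xi^2}{C+\xi^2}.$$

In particular, $k^*$ is a threshold whenever $p\notin L^2$.

**Proof:** *Upper bound.* Given $\mathcal G$, the density of the shuffled sample is the symmetrization of $\prod_BF_B$. Replacing the densities $F_B$ with $|B|\ge2$ by other probability densities $\tilde F_B$ changes its law by at most

$$\sum_{|B|\ge2}[F_B-\tilde F_B]_{m_0+|B|}.\tag{3}$$

To see this, make one replacement at a time, and symmetrize first over that cluster and the $m_0$ single points. Further symmetrization cannot increase the $L^1$ norm.

Take $\tilde F_B=1$ and suppose $m_0\ge k/2$, so that $m=m_0+|B|$ lies in $[k/2,k]$. For a two-point cluster with gap $j$, Lemma 3 with $T=M$ gives

$$[r_j-1]_m\le C\left(\Psi_{r_j}(M)/M+\sqrt{\Psi_{r_j}(M)}/k\right).\tag{4}$$

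For a cluster of size $s\ge3$, take $T=m/(4s^2)$ and use (1) to get

$$[F_B-1]_m\le Cs^4\Psi(k)/k.\tag{5}$$

Averaging over $\mathcal G$ with Lemma 2 yields

$$D\le C\left(\alpha+\alpha^2\Psi(M)+\alpha\sqrt{\Psi(M)}+\alpha^2\Psi(k)\right)\le C(\xi+\xi^2).$$

Since $D\le1$, the upper bound follows.

*Lower bound.* Abbreviate $\Psi(M)$ to $\Psi$. Let $h=\min(p,M)$ and $\bar h(x)=\int h(x,y)\lambda(dy)\in[0,1]$. Define

$$H(x,y)=h(x,y)-\bar h(x)-\bar h(y)+\iint h,\qquad W=\sum_{a<b}H(Y_a,Y_b).$$

Then $H$ integrates to zero in each variable, $|H-h|\le2$, and $\|H\|_2^2\le\Psi$. The same statistic $W'$ for an independent uniform sample has mean zero and variance at most $k^2\Psi$.

We have $\mathbb E(W\mid\mathcal G)=\sum_jc_jV_j$, where $c_j=\iint hr_j-\iint h$. Lemma 1(iii) and (1) give $-1\le c_j\le9\Psi$. Also $\theta c_1=\Psi-\iint h\ge\Psi-1$. Hence

$$\mathbb EW\ge\frac{k(k-1)}M\Big(\Psi-1-\sum_{j\ge2}\theta^j\Big)\ge\frac{k\alpha\Psi}4.\tag{6}$$

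By Lemma 2, the triangle inequality for standard deviations, and $\Psi\le M$,

$$\operatorname{Var}\mathbb E(W\mid\mathcal G)\le Ck\alpha\Psi^2\le Ck^2\Psi .$$

Given $\mathcal G$, split $W$ into sums $W_B$ within clusters and sums $W_{BB'}$ between two clusters. These are uncorrelated, since the $W_B$ are independent and $W_{BB'}$ integrates to zero over either of its clusters. Lemma 1(iii) gives $\iint H^2r_j\le CM\Psi$, so

$$\operatorname{Var}(W\mid\mathcal G)\le CM\Psi\sum_{|B|\ge2}|B|^4+\Psi\Big(\sum_B|B|^2\Big)^2 .$$

The last square is at most $k\sum_B|B|^3$. Lemma 2 now gives $\operatorname{Var}W\le Ck^2\Psi$.

Couple $W$ and $W'$ so that they differ with probability at most $D$. By Cauchy–Schwarz,

$$(\mathbb EW)^2\le D\,\mathbb E(W-W')^2\le D\left((\mathbb EW)^2+Ck^2\Psi\right).$$

Combining this with (6) completes the proof. ∎

Theorem 1 reduces a question about $k$ points to the single expectation $\Psi(M)=\mathbb E\min(p(X_1,X_2),M)$. When $p(X_1,X_2)$ has a power tail and two steps are more regular than one, the limiting distance can be found exactly.

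For $0<\beta<1$ and $0<\gamma<\infty$, let $\nu(dz)=\gamma\beta z^{-2-\beta}dz$ on $(0,\infty)$. Define $G_\beta(\gamma)$ as the total variation distance between Poisson processes of intensities $\nu$ and $(1+z)\nu$. Their Hellinger affinity is $\exp\big(-\frac12\int(\sqrt{1+z}-1)^2d\nu\big)\in(0,1)$, so $0<G_\beta(\gamma)<1$. Set $G_\beta(0)=0$ and $G_\beta(\infty)=1$.

**Theorem 2:** Under Assumption (a), (b), suppose that as $T\to\infty$,

$$\tau(T):=\mathbb P(p(X_1,X_2)>T)\sim aT^{-\beta},\qquad \Psi_{p_2}(T)=o(T^{1-\beta}),$$

where $a>0$ and $0<\beta<1$. If $M\to\infty$ and $k^2\tau(M/2)/M\to\gamma\in[0,\infty]$, then $D(M,k)\to G_\beta(\gamma)$.

**Proof:** We have $\Psi(T)=\int_0^T\tau(u)du\asymp T^{1-\beta}$, so Theorem 1 covers $\gamma=0$ and $\gamma=\infty$. Otherwise $\xi$ is bounded, $\alpha\to0$, and $k\alpha\to\infty$. We simplify the sample using (3), ignoring the event $m_0<k/2$, whose probability tends to zero.

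Make all clusters independent except the two-point clusters with gap one. By (1), (4), (5) and Lemma 2, the cost is at most

$$C\left(\alpha^2\Psi(k)+\alpha^2\Psi_{p_2}(M)+\alpha\sqrt{\Psi_{p_2}(M)}\right)=o(1).$$

The number $V$ of remaining pairs satisfies $0\le V_1-V$ and $\mathbb E(V_1-V)\le Ck\alpha^2$. By Lemma 2, $V/(\theta k\alpha)\to1$ in probability.

Fix $\eta>0$, and put $E=\{p>\eta M/2\}$ and $\pi=\iint_Er$. Then $\theta\pi\sim\tau(\eta M/2)$, so $\theta k\alpha\pi\to\mu:=\gamma\eta^{-\beta}$. Replace the density $r$ of each remaining pair by $r1_E+1-\pi$.

The difference of these densities has mean zero. Its first-order Hoeffding components have $L^2$ norm at most $\sqrt\pi$, since the row integrals of $r1_E$ lie in $[0,1]$. Its second-order component has norm at most $2\sqrt{\Psi(\eta M)}$. By (2) and (3), the total cost is at most

$$Ck\alpha\sqrt{\pi/k}+C\alpha\sqrt{\Psi(\eta M)}\le C\eta^{(1-\beta)/2}+o(1),\tag{7}$$

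with $C$ independent of $\eta$.

The sample now consists of $J$ independent pairs with density $g=r1_E/\pi$, shuffled among independent uniform points. Given $V$, the number $J$ is binomial with parameters $V,\pi$. It therefore tends in law to a Poisson variable of mean $\mu$. The sample has density $L=\sum_j\mathbb P(J=j)L_j$, where $L_j$ averages $\prod g(y_a,y_b)$ over all sets of $j$ disjoint pairs of indices.

Put $z_{ab}=2(p1_E)(y_a,y_b)/M$. We have $2\mu g(y_a,y_b)/k^2=(1+o(1))z_{ab}$ uniformly. Thus, for fixed $j$,

$$\frac{\mu^j}{j!}L_j=(1+o(1))\sum_{j\text{ disjoint pairs}}\ \prod z_{ab}.\tag{8}$$

Now let the $y_a$ be independent and uniform. For $u\ge\eta$, integration of the tail $\tau$ gives $\binom k2\mathbb P(z_{12}>u)\to\nu(u,\infty)$. Every section of $E$ has measure at most $2/(\eta M)$, so

$$k^3\,\mathbb P(z_{12}>0,\ z_{13}>0)=O(k/M)\to0.\tag{9}$$

Silverman and Brown [15] show that the number of pairs in a symmetric set is asymptotically Poisson if its mean converges and $k^3$ times the probability that two given overlapping pairs both lie in the set tends to zero. Apply this to the pairs with $z_{ab}$ in any finite union of intervals in $(\eta,\infty)$. Convergence of these means and void probabilities implies convergence of point processes (Kallenberg [8]). The nonzero $z_{ab}$ therefore converge to a Poisson process $\{z_i\}$ of intensity $\nu$ on $(\eta,\infty)$.

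By (9), the corresponding pairs are disjoint with probability tending to one. Since $\int L_j=1$, large values of $j$ contribute uniformly little to $L$ in $L^1$. Hence (8) shows that $L$ converges in law to

$$e^{-\mu}\prod_i(1+z_i).$$

This is the likelihood ratio of the two Poisson processes restricted to $(\eta,\infty)$. So the distance $\int(1-L)_+$ converges to the distance between those restrictions. Let $\eta\downarrow0$ and use (7). ∎

## 4. THRESHOLDS AND LOWER BOUNDS FOR THE RANDOM DIRECTIONS ALGORITHM

Scale $S$ to have diameter one. Let $\omega_n$ be the area of the unit sphere and put $\kappa=2\operatorname{vol}(S)/\omega_n$. The transition density, computed in [16], is

$$p(x,y)=\frac{\kappa}{|x-y|^{n-1}\,\ell},$$

where $\ell\le1$ is the length of the part of $S$ on the line through $x$ and $y$. Every $p_t$ therefore satisfies Assumption (a), (b) with $\delta=\min(\kappa,1/2)$.

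Write $D_t,\Psi_t,k_t^*$ for the quantities belonging to $p_t$. Constants may now depend on $S$ and, unless stated otherwise, on $t$. By a polytope we mean the interior of a bounded convex polytope.

**Lemma 4:** Let $S$ be convex and $n\ge3$. The chord length of a stationary step satisfies $\mathbb P(\ell<\epsilon)\le C\epsilon^2$, and $\Psi_2(T)\le CT^{1-2/n}$.

**Proof:** Fix a direction and project $S$ along it. Chord length is concave on the projection. If $S$ contains a ball of radius $\rho$, the length is at least $2\rho$ at one point. It is therefore at least $\epsilon$ on the copy of the projection shrunk about that point by the factor $1-\epsilon/(2\rho)$. The remainder has measure $O(\epsilon)$, so chords shorter than $\epsilon$ fill volume $O(\epsilon^2)$.

Let $\ell_1,\ell_2$ be the chord lengths of two successive steps. Let $q_L$ be the subprobability density of $(X_1,X_3)$ on the event $L\le\min(\ell_1,\ell_2)<2L$. Then

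$$q_L(x,z)\le CL^{-2}\int_{R^n}|x-y|^{1-n}|y-z|^{1-n}dy\le CL^{-2}|x-z|^{2-n}.$$

By reversibility, its mass on $|x-z|\le v$ is at most

$$2\,\mathbb P(L\le\ell_1<2L,\ \ell_2\ge L,\ |X_3-X_1|\le v)\le CL^2\cdot\frac1{L^2}\int_0^\infty\frac{v^n\,du}{\max(u,v)^{n-1}}\le Cv^2 .$$

Here we conditioned on $X_1$ and the first direction, and integrated over $u=|X_2-X_1|$.

For $i\ge0$, take $L=2^i\epsilon$ and $v=2^{-i/(n-2)}\epsilon$. Then $q_L\le C2^{-i}\epsilon^{-n}$ on $|x-z|>v$. Sum over $i$ and include the event $\min(\ell_1,\ell_2)<\epsilon$. This gives $p_2=g+h$ with $0\le g\le C_0\epsilon^{-n}$, $h\ge0$ and $\|h\|_1\le C\epsilon^2$.

Wherever $p_2>2C_0\epsilon^{-n}$, we have $p_2\le2h$. Thus $\iint p_21_{\{p_2>u\}}\le Cu^{-2/n}$ for all $u>0$. Integrate over $0<u<T$. ∎

**Theorem 3:** Let $S$ be convex, $n\ge3$, and $\beta=1/(n-1)$. The constant

$$K=2(2\kappa)^\beta\,\mathbb E\,\ell^{-1-\beta}$$

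is finite. If $M\to\infty$ and $Kk^2M^{-n/(n-1)}\to\gamma\in[0,\infty]$, then $D_1(M,k)\to G_\beta(\gamma)$. In particular, $M^{n/(2n-2)}$ is a threshold.

**Proof:** Finiteness follows from Lemma 4, since $1+\beta<2$. Given the line, $X_1$ and $X_2$ are independent and uniform on its chord. We have $p(X_1,X_2)>T$ exactly when their distance is below $u=(\kappa/(T\ell))^\beta$. This has conditional probability at most $2u/\ell$, and the ratio to that bound tends to one as $T\to\infty$. By dominated convergence,

$$\tau(T)\sim2\kappa^\beta\,\mathbb E\,\ell^{-1-\beta}\;T^{-\beta}.$$

Since $2/n>\beta$, Lemma 4 supplies the other hypothesis of Theorem 2. ∎

The dependence that survives the shuffle thus comes from unusually short steps. Thinning makes short displacements rarer. On a polytope its effect is limited, because the chain can linger where two facets meet.

**Lemma 5:** Let $S$ be a polytope. There are a function $\sigma$ on $S$, a set $U$ of directions of probability $\zeta>0$, and constants $\Lambda>1$, $c>0$, $C$, all independent of $t$, with the following properties. For $0<\epsilon\le1$ and

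$$E=\{(x,y):\sigma(x)<\epsilon,\ |x-y|<\Lambda^t\epsilon\},$$

we have $\lambda(\sigma<\epsilon)\ge c\epsilon^2$ and $\lambda^2(E)\le C\Lambda^{nt}\epsilon^{n+2}$. If $\sigma(X_i)<\epsilon$ and the next $j\le t$ directions lie in $U$, then $(X_i,X_{i+j})\in E$.

**Proof:** Put the origin in the relative interior of a face of dimension $n-2$. Then $S$ lies in a wedge $\{a\cdot x>0,\ b\cdot x>0\}$ and agrees with it near the origin, where $a,b$ are linearly independent unit vectors. Set $\sigma(x)=\max(a\cdot x,b\cdot x)$. We have $\lambda(\sigma<\epsilon)\asymp\epsilon^2$, which gives both measure estimates.

For small $c_0>0$, the set $U=\{u:a\cdot u>c_0,\ b\cdot u<-c_0\}$ has positive probability. A step from $x$ along such a direction is confined by the two faces of the wedge, so its length is at most $\sigma(x)/c_0$. It multiplies $\sigma$ by at most $\Lambda=1+1/c_0$. The total displacement in $j$ such steps is at most $(\Lambda^j-1)\sigma(x)$. ∎

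**Theorem 4:** Let $n\ge3$ and fix $t\ge2$. Every convex $S$ has $k_t^*(M)\ge cM^{1/2+1/n}$. If $S$ is a polytope, $M^{1/2+1/n}$ is a threshold.

**Proof:** Lemmas 1(i) and 4 give $\Psi_t(M)\le CM^{1-2/n}$. For a polytope, take $\epsilon=M^{-1/n}$ in Lemma 5. Then $\iint_Ep_t\ge c\epsilon^2$ and $\lambda^2(E)\le C\epsilon^2/M$. Lemma 1(ii) gives $\Psi_t(M)\ge cM^{1-2/n}$. Apply Theorem 1. ∎

Polytopes therefore have the worst exponent among convex regions. For comparison, call a convex region *smooth* if, for some $\rho>0$, every boundary point is touched by a ball of radius $\rho$ contained in $S$. A $C^2$ boundary is sufficient.

**Theorem 5:** Let $S$ be smooth and convex, let $n\ge2$, and fix $t\ge1$. A threshold is $M^{n/(2n-2t)}$ if $t<n/2$, and $M/\sqrt{\log M}$ if $t=n/2$. If $t>n/2$, then $D_t(M,k)\le Ck/M$.

**Proof:** By Theorem 1, it suffices to show that $\Psi_t(M)$ has order $M^{(n-2t)/(n-t)}$, $\log M$ and $1$ in the respective cases.

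*Lower estimate.* Let $x,y$ lie in a small fixed ball well inside $S$. Restricting all intermediate points to within $|x-y|$ of $x$ gives $p_t(x,y)\ge c|x-y|^{t-n}$. For $t\le n/2$ and large $M$, it follows that

$$\Psi_t(M)\ge c\int_{M^{-1/(n-t)}}^{c}u^{2t-n-1}du,$$

which has the required order.

*Upper estimate.* Let $b(x)$ be the distance to the boundary, and put $w=1+\log(1/b)$ and $q=5/2$. Write $\ell(x,u)$ for the chord length through $x$ in direction $u$. If $b(x)<\rho$, then $x$ is at distance $\rho-b(x)$ from the center of the inner ball touching its nearest boundary point. The chords of that ball show that

$$\ell(x,u)\ge c\big(\sqrt{b(x)}+|u\cdot e_x|\big)$$

for some unit vector $e_x$. The same bound is immediate when $b(x)\ge\rho$. Since $\mathbb P(|u\cdot e_x|\le v)\le Cv$, averaging over directions gives

$$\mathbb E_u\ell^{-1}\le Cw,\qquad \mathbb E_u\ell^{-q}\le Cb^{-3/4}.\tag{10}$$

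The function $b$ is concave. Shrinking $S$ about an interior point shows that $\lambda(b<\epsilon)\le C\epsilon$, so $w^jb^{-3/4}$ is integrable for each fixed $j\ge0$. Concavity also gives $b((1-v)x+vy)\ge(1-v)b(x)$ for $y\in\bar S$. Applying this on each side of $x$ yields

$$\int_{|v|\le\epsilon,\ x+vu\in S}w(x+vu)^j\,dv\le C\epsilon\,w(x)^j.\tag{11}$$

Let $Q_\epsilon=p1_{\{|x-y|\le\epsilon\}}$, regarded also as an operator. By (10) and (11), $Q_\epsilon w^j\le C\epsilon w^{j+1}$. For $f\ge0$, Hölder's inequality gives $(Q_\epsilon f)^q\le(Q_\epsilon1)^{q-1}Q_\epsilon(f^q)$. By symmetry of the kernel,

$$\int w^j(Q_\epsilon f)^q\le C\epsilon^q\int w^{j+q}f^q.\tag{12}$$

The kernel $R_\epsilon=Q_\epsilon-Q_{\epsilon/2}$ is at most $C\epsilon^{1-n}/\ell$. Using (10) and (11) again,

$$\iint R_\epsilon(x,y)^q\,w(x)^jw(y)^j\le C\epsilon^{1+(1-n)(q-1)}.\tag{13}$$

With powers of operators denoting composition, put

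$$K_\epsilon=Q_\epsilon^t-Q_{\epsilon/2}^t=\sum_{i=0}^{t-1}Q_\epsilon^iR_\epsilon Q_{\epsilon/2}^{t-1-i}.$$

In the $i$-th term, apply (12) $i$ times in the first variable and $t-1-i$ times in the second, and then apply (13). This gives $\|K_\epsilon\|_q\le C\epsilon^{t-3n/5}$.

The support of $K_\epsilon$ has measure $O(\epsilon^n)$. For $\epsilon'\le\epsilon$, Hölder's inequality therefore gives

$$\iint K_\epsilon K_{\epsilon'}\le C\|K_\epsilon\|_q\|K_{\epsilon'}\|_q(\epsilon')^{n/5}\le C(\epsilon\epsilon')^{t-n/2}(\epsilon'/\epsilon)^{n/10},$$

where the product on the left is pointwise. Finally, $p_t=\sum_{i=0}^{J-1}K_{2^{-i}}+Q_{2^{-J}}^t$, and $\|Q_\epsilon^t\|_1\le C\epsilon^t\int w^t$. Lemma 1(iv) yields

$$\Psi_t(M)\le C\sum_{i=0}^{J-1}2^{i(n-2t)}+CM2^{-Jt}.$$

Take $2^J\asymp M^{1/(n-t)}$ if $t\le n/2$, and let $J\to\infty$ otherwise. ∎

It remains to ask whether a better choice of indices could help. A *selection rule* is any random $k$-tuple of distinct indices in $\{1,\dots,N\}$, independent of the run. Its output is the corresponding tuple of iterates. This includes every combination of burn-in, thinning, random deletion and shuffling.

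**Theorem 6:** Let $n\ge3$ and fix $0<\Delta<1$. Let $N(k)$ be the least length of a stationary run for which some selection rule has output within total variation distance $\Delta$ of $\lambda^k$. As $k\to\infty$, with constants depending on $S$ and $\Delta$:

(i) If $S$ is a polytope, $N(k)\asymp k\log k$.

(ii) If $S$ is smooth and convex, $N(k)\asymp k$.

(iii) If the indices must be increasing, the least run length has order $k\log k$ for every bounded open $S$.

**Proof:** Points spaced $t$ apart are all separated by cuts with probability at least $1-k\theta^t$. This proves the upper bounds in (i) and (iii). For (ii), apply Theorem 5 with a fixed $t>n/2$ and $M=\lceil Ck/\Delta\rceil$, and note that $N(k)\ge k$.

For the remaining lower bounds, suppose $N\le c_1k\log k$ and put $t=\lceil4N/k\rceil$. The constants below do not depend on $t$. Condition on the indices, sort them as $i_1<\dots<i_k$, and form the pairs $(i_{2l-1},i_{2l})$. Their gaps sum to at most $N$, so for large $k$ at least $k/5$ of them have gap at most $t$.

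For (i), take $E$ from Lemma 5 with $\epsilon=k^{-9/20}$. Test whether some ordered pair of output points lies in $E$. For independent points, the probability is at most

$$Ck^2\Lambda^{nt}\epsilon^{n+2}\le C\Lambda^{nt}k^{-1/4}.$$

For the chain, $X_{i_{2l-1}}$ has density at least $\delta$ given the history through the preceding pair. Each pair with gap at most $t$ therefore lies in $E$ with conditional probability at least $c\zeta^t\epsilon^2$. The probability that none does is at most $\exp(-c\zeta^tk^{1/10})$. If $c_1$ is small enough, both bounds tend to zero, uniformly in the indices. The distance from $\lambda^k$ then tends to one for every rule.

For (iii), the transition operator $P$ is an average of orthogonal projections and so is positive semidefinite (see [14]). Since $p$ is not constant, some bounded $f$ has $\int f=0$, $\|f\|_2=1$ and $a=\langle f,Pf\rangle>0$. The spectral theorem and Jensen's inequality give $\langle f,P^jf\rangle\ge a^j$.

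As the output is in time order, it determines the statistic

$$Z=\sum_lf(X_{i_{2l-1}})f(X_{i_{2l}}).$$

Its mean is at least $ka^t/5$, which exceeds $k^{3/4}$ for large $k$ if $c_1$ is small. Its variance is $O(k)$, because $p_j\ge1-\theta^j$ bounds the covariance of terms $l,l'$ by $C\theta^{|l-l'|}$. For independent points the mean is zero and the variance is at most $k$. By Chebyshev's inequality, the event $Z>k^{3/4}/2$ separates the two laws with error tending to zero. ∎

Independence of the rule from the run is essential in (i). Retaining $X_{i+1}$ with probability $\delta/p(X_i,X_{i+1})$ recovers the cuts, as in Mykland, Tierney and Yu [12]. It produces exactly independent points at an expected cost of $1/\delta$ iterations each.

We close with the dimension used in Smith's experiment, $n=10$. On the cube, the threshold is $M^{5/9}$ without thinning. It is $M^{3/5}$ whether one retains every second, tenth or thousandth iterate. On the ball, the thresholds for $t=1,\dots,5$ are

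$$M^{5/9},\quad M^{5/8},\quad M^{5/7},\quad M^{5/6},\quad M/\sqrt{\log M}.$$

Our unspecified constants do not determine the distance for his particular thinned run, but without thinning the effect is already visible at his sample size. In the unit cube, each step has conditional probability at least $0.1/\sqrt{10}$ of having length at most $0.1$. A run of 1,000 points thus contains a pair this close with probability above $1-e^{-30}$, however it is shuffled. For independent points, the probability is at most $\binom{1000}2(\pi^5/120)10^{-10}<0.00013$. Hence $D_1(1000,1000)>0.9998$.
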